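# The Exact Price of Unknown Source Quality in Low-Tubal-Rank Transfer Regression

Claude

*Autonomous unpublished manuscript*

A source should be pooled with the target only when the two are close, and in practice their distance is unknown. The note *A Preliminary Extension of LoRT for "No Negative Transfer"* (below, "the note"), which builds on Wang et al. (2025) and He et al. (2024), rules out negative transfer when the rank $r$ and the distances $h_k$ are known. It gives no guarantee when they are unknown. We determine the additive price of not knowing them, with matching upper and lower bounds. With $K$ sources, this price contains a product of two logarithms and can be of order $\log^2K/N_T$, so the familiar model-selection remainder $\log K/N_T$ is unattainable in general.

The closest work is Chakraborty & Maity (2026), on Euclidean contrasts without rank structure. They find the multiplicative cost of adaptation for fixed $K$, and leave a polynomial gap between the possible and impossible regimes as $K$ grows. Li et al. (2022) give the minimax rate for sparse regression with one common radius, and Park et al. (2025) study nuclear-norm contrasts. Mansour et al. (2021) select source weights at a cost polynomial in $K$. ***Our results concern statistical limits: the estimator enumerates subsets of sources and is not claimed to be computationally efficient.***

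## 1. Model and Results

Task $k\in\{0,\dots,K\}$ provides $N_k$ observations $y_i^{(k)}=\langle X_i^{(k)},W_k\rangle+\epsilon_i^{(k)}$, where $W_k\in\mathbb R^{d_1\times d_2\times d_3}$ and $d_1\ge d_2$. The target has $N_0=N_T$, and each source has $N_k=N_S$.

A fixed orthogonal transform along the third mode identifies a tensor with a block-diagonal matrix having $d_3$ blocks of size $d_1\times d_2$. The singular values $\sigma_i$, the nuclear norm $\|\cdot\|_\star$ and the spectral norm $\|\cdot\|_{\rm tsp}$ refer to this matrix. The class $\mathbb W(r,\mathbf h)$ requires that every block of $W_0$ have rank at most $r$, where $1\le r\le d_2$, and that $\|W_k-W_0\|_\star\le h_k$. Put
$$d=d_1,\qquad R=rd_3,\qquad \kappa=K/d,\qquad \operatorname{Log}x=\max\{1,\log x\}.$$
Constants $c,C,C_0,C_1$ and those in $\lesssim$ are absolute.

**Assumption 1.** All design entries and noises are independent centered Gaussians. Within a task, the design entries share an unknown variance of at least 1, and the noises share an unknown variance of at most 1. Our lower bounds hold with all variances equal to 1.

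**Assumption 2.** $N_S\ge N_T\ge C_0Rd$ and $\log(Kd_3)\le d$.

Compared with the note, we add the bound on $\log(Kd_3)$ and drop the condition $K\bar h_{\mathbf w}\sqrt{d/N_T}=o(1)$. The $h_k$ are unrestricted.

Let $h_{(1)}\le\dots\le h_{(K)}$ be the sorted distances. Set $h_{(0)}=0$, $N_{(m)}=N_T+mN_S$ and $N=N_{(K)}$. Define
$$a_s^2=\min_{0\le m\le K}\Big\{\frac d{N_{(m)}}+\frac{h_{(m)}^2}{s^2}\Big\},\qquad \mathcal R=\mathcal R(r,\mathbf h)=\sum_{s=1}^Ra_s^2, \tag{1}$$
$$\Psi=\underbrace{\frac{\operatorname{Log}\big(K\wedge \frac{N}{dN_T}\big)}{N_T}}_{\Psi_T}+\underbrace{\frac{\operatorname{Log}(\kappa)\operatorname{Log}(R\wedge\kappa)}{N_S}}_{\Psi_S}. \tag{2}$$
Note that $Rd/N\le\mathcal R\le Rd/N_T$.

**Theorem 1 (Informal).** *When $\mathbf h$ is known, the minimax squared error is of order $\mathcal R$. One estimator, given neither $r$ nor $\mathbf h$, attains $\mathcal R+\Psi$ and has no negative transfer. For $K\ge2$, either $\Psi$ is absorbed by $Rd/N$, or no estimator can reduce its order.*

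### 1.1. A Multiscale Estimator

Let $\mathcal S$ be the set of powers of two in $[1,2d_2d_3)$. For $s\in\mathcal S$, set $\|W\|_{[s]}=s^{-1/2}\sum_{i\le s}\sigma_i(W)$, padding with zeros if needed. This norm satisfies
$$\|W\|_{[s]}\le\min\big\{\|W\|_{\rm F},\ \|W\|_\star/\sqrt s,\ \sqrt s\,\|W\|_{\rm tsp}\big\}. \tag{3}$$
For each of these norms and for $\|\cdot\|_{\rm F}$, fix an odd measurable map $U$ into the dual unit ball with $\langle W,U(W)\rangle=\|W\|$. By (3), $\|U(W)\|_{\rm F}\le1$. Write $\varphi_n(x)=C_1(\sqrt{x/n}+x/n)$. The estimator uses three tools.

**(a) Proxies.** Split task $k$ into folds $0,\dots,4$ of size $n_k=\lfloor N_k/5\rfloor$. On fold 0, let $\tilde W_k$ minimize $\|W\|_\star$ subject to a residual sum of squares of at most $4n_k$. Take $\tilde W_k=0$ if this is infeasible. With $D=d_1d_2d_3$, let $I_k^f$ index the observations in fold $f\ge1$ that have $\|X_i^{(k)}\|_{\rm F}^2\ge D/4$. Define
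$$Y_k^f=\tilde W_k+\frac1{|I_k^f|\vee1}\sum_{i\in I_k^f}\big(y_i^{(k)}-\langle X_i^{(k)},\tilde W_k\rangle\big)\frac{D\,X_i^{(k)}}{\|X_i^{(k)}\|_{\rm F}^2}.$$

**(b) Selection.** Given a finitely supported distribution $\Pi$, a proxy $Y=Y_k^f$ and one of the above norms, draw $Z_1,Z_2,\dots$ independently from $\Pi$. Put $z_i=\varphi_{N_k}(2\log(i+1))$. Then $\operatorname{Sel}(\Pi,Y,\|\cdot\|)$ is a draw $Z_i$ minimizing
$$T_i=z_i+\sup_j\big(|\langle Y-Z_i,U(Z_i-Z_j)\rangle|-z_j\big)_+.$$
A minimizer exists because $z_i\to\infty$. This is a penalized version of the minimum-distance method of Yatracos (1985).

**(c) Assembly.** For $q\in\mathcal S$, let $\operatorname{Asm}_q((\nu_s)_s)$ minimize $\sum_{s\in\mathcal S,\,s\le q}\|W-\nu_s\|_{[s]}^2$ over tensors $W$ with at most $q$ nonzero singular values.

The estimator has three steps.

**Step 1: reweight the pools.** Fix $s\in\mathcal S$ and a power of two $m\le K$. For each $m$-subset $A\subset[K]$, put $\mu_A=m^{-1}\sum_{k\in A}Y_k^1$. With the map $U$ of $\|\cdot\|_{[s]}$, say that source $k$ *prefers* $A$ to $A'$ if
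$$\big\langle Y_k^2-\tfrac12(\mu_A+\mu_{A'}),\,U(\mu_A-\mu_{A'})\big\rangle>0.$$
Let $\pi_1$ be uniform on $m$-subsets. For $k=1,\dots,K$, set
$$\ell_k(A)=\pi_k\{A':k\text{ does not prefer }A\text{ to }A'\},\qquad \pi_{k+1}(A)\propto\pi_k(A)\Big(1+\frac{m}{K\sqrt{\ell_k(A)}}\Big). \tag{4}$$
Here $\ell_k(A)\ge\pi_k(A)>0$. Let $\Pi_s$ be the law of $\mu_A$ when $m$ is drawn with probability proportional to $m$, $k$ is uniform, and $A\sim\pi_k$.

**Step 2: let each source stand in for the target.** Define $\mathcal C=\{W:\|W-Y_0^1\|_{\rm tsp}\le2\varphi_{N_T}(9d)\}$. For each source $k$, let $\nu_{k,s}$ be a $\|\cdot\|_{[s]}$-nearest point of $\mathcal C$ to $\operatorname{Sel}(\Pi_s,Y_k^3,\|\cdot\|_{[s]})$. Put $\hat W_{k,q}=\operatorname{Asm}_q((\nu_{k,s})_s)$. Let $\Pi^{(k)}$ give $\hat W_{k,q}$ weight proportional to $1/q$, and set $\hat W_k=\operatorname{Sel}(\Pi^{(k)},Y_k^4,\|\cdot\|_{\rm F})$.

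**Step 3: let the target choose.** With $\Pi^\circ=\frac1{2K}\sum_{k=1}^K(\delta_{\hat W_k}+\Pi^{(k)})$, return $\hat W=\operatorname{Sel}(\Pi^\circ,Y_0^2,\|\cdot\|_{\rm F})$.

Update (4) is modeled on Soft-Bayes (Orseau et al., 2017), with a tournament score replacing the likelihood ratio. Choosing from a list with a small trusted sample follows Charikar et al. (2017). The set $\mathcal C$ plays the role of the note's Dantzig constraint.

### 1.2. When the Distances Are Known

The following benchmark is needed to measure the price of adaptation. The note's bound is $\min_{\mathbf w'}\mathcal Q(\mathbf w')$ over the simplex, where, up to constants,
$$\mathcal Q(\mathbf w')=Rd\sum_{k\ge0}\frac{(w_k')^2}{N_k}+\sqrt{\frac d{N_T}}\sum_{k\ge1}w_k'h_k.$$

**Proposition 1.** *Under Assumptions 1 and 2:*

*(I) An estimator given $(r,\mathbf h)$ has squared Frobenius error at most $C\mathcal R$ with probability at least $1-Ce^{-d}$ throughout $\mathbb W(r,\mathbf h)$.*

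*(II) Every estimator has squared error at least $c\mathcal R$ with probability at least $1/4$ at some point of $\mathbb W(r,\mathbf h)$.*

*(III) $\mathcal R\le4\min_{\mathbf w'}\mathcal Q(\mathbf w')$.*

If every $h_k=h$, then $\mathcal R\asymp Rd/N+\min\{h^2,h\sqrt{d/N_T},Rd/N_T\}$, the analogue of the rate of Li et al. (2022). At $h^2=Rd/N$, the note's bound is larger by a factor of order at least $\sqrt{N/(RN_T)}$.

### 1.3. When the Distances and the Rank Are Unknown

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(I) (Upper bound.) For every point of $\mathbb W(r,\mathbf h)$ and every $1\le t\le d$, the estimator of Section 1.1 satisfies, with probability at least $1-Ce^{-t}$,*
$$\|\hat W-W_0\|_{\rm F}^2\lesssim\mathcal R+\Psi+t\Big(\frac1{N_T}+\frac{\operatorname{Log}R}{N_S}\Big)\lesssim t(\mathcal R+\Psi). \tag{5}$$

*(II) (Lower bound.) For every $B\ge1$ there is $c_B>0$, depending only on $B$, with the following property. If $K\ge2$ and $Rd/N\le c_B\Psi$, then there is a vector $\mathbf h$ such that every estimator $\check W$, possibly randomized, satisfies*
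$$\mathbb P\big(\|\check W-W_0\|_{\rm F}^2\ge B\,\mathcal R(r,\mathbf h)+c_B\Psi\big)\ge\tfrac14 \tag{6}$$
*at some point of $\mathbb W(r,\mathbf h')$, for some permutation $\mathbf h'$ of $\mathbf h$.*

Taking $t=d$ in the first bound of (5) gives error $O(rd_1d_3/N_T)$ with probability $1-Ce^{-d}$. This is the note's guarantee against negative transfer, now without knowledge of $r$ or $\mathbf h$. The lower bound applies even to estimators that are told $r$ and the sorted distances.

The term $\Psi_T$ is the cost of deciding which group of sources matches the target. This type of obstruction also appears in Chakraborty & Maity (2026). The term $\Psi_S$ arises because different bands of singular values need different pools. Each pool can conceal a shift of squared size about $\log(\kappa)/N_S$, and these losses add up even though the pools are nested. For example, $d_3=1$, $r\asymp\sqrt d$, $K=d^2$ and $N_S=N_T$ give $\Psi\asymp\log^2K/N_T\gg Rd/N$.

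**Corollary 1.** *Consider a sequence of problems satisfying Assumptions 1 and 2, with $K\ge2$ and $d\to\infty$. Squared error $O_{\mathbb P}(\mathcal R)$ is attainable without knowing $\mathbf h$, uniformly over $\mathbf h$ and $\mathbb W(r,\mathbf h)$, if and only if $\Psi=O(Rd/N)$. When $N_S\asymp N_T$, this condition is*
$$K=O\Big(\frac{rd_1d_3}{\operatorname{Log}^2(rd_3)}\Big).$$

*Proof.* Sufficiency is (5). If $\Psi N/(Rd)$ is unbounded, (6) applies infinitely often for every $B$, which gives necessity. When $N_S\asymp N_T$, we have $\Psi\asymp\Psi_S$, and the condition reads $\kappa\operatorname{Log}(\kappa)\operatorname{Log}(R\wedge\kappa)=O(R)$. This forces $\kappa=O(R)$, so it is equivalent to $\kappa\operatorname{Log}^2\kappa=O(R)$, that is, to $\kappa=O(R/\operatorname{Log}^2R)$. ∎

## 2. Proofs of Proposition 1 and Theorem 2

The upper bounds rest on four lemmas, proved in Section 3. We may assume $d\ge15$ for these bounds, since otherwise they are vacuous for large $C$. Call task $k$ *regular* if $k=0$ or $h_k\le\sqrt R$, and write $E_k^f=Y_k^f-W_k$.

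**Lemma 1 (Proxies).** *Condition on fold 0 of every task and on all design norms $\|X_i^{(k)}\|_{\rm F}$. The proxies are then independent. Outside a set of conditioning values of probability $Ce^{-d}$, the following holds. Let $\bar E$ be either $E_0^f$, with $n=N_T$, or the average of $E_k^f$ over a fixed set of $m$ regular sources, with $n=mN_S$. For fixed $U$ with $\|U\|_{\rm F}\le1$ and $x>0$,*
$$\mathbb P\big(|\langle\bar E,U\rangle|>\varphi_n(x)\big)\le2e^{-x},\qquad \mathbb P\big(\|\bar E\|_{\rm tsp}>2\varphi_n(9d)\big)\le2e^{-3d}.$$

The upper-bound arguments, including the next two lemmas, are conditional on such good values.

**Lemma 2 (Reweighting).** *Fix $s\in\mathcal S$ and a set $A^*$ of $m$ regular sources, with $m$ a power of two. Put $\Lambda=\log(eK/m)$ and $b=\max_{k\in A^*}\|W_k-\mu_{A^*}\|_{[s]}$. For $u\ge1$, with probability at least $1-4e^{-u}$,*
$$\Pi_s\big\{W:\|W-\mu_{A^*}\|_{[s]}\le2b+2\varphi_{N_S}(8\Lambda+u)\big\}\ge e^{-10\Lambda}.$$

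Thus Step 1 lowers the complexity of finding a good pool from about $m\Lambda$ to about $\Lambda$.

**Lemma 3 (Selection).** *Let $k$ be regular, and let a fixed $\Pi$ give mass at least $\gamma$ to $\{W:\|W-W_k\|\le\rho\}$. For $u\ge1$, with probability at least $1-2e^{-u}$,*
$$\big\|\operatorname{Sel}(\Pi,Y_k^f,\|\cdot\|)-W_k\big\|\le3\rho+6\varphi_{N_k}\big(2\log(1/\gamma)+4u\big).$$

**Lemma 4 (Assembly).** *If $q\in\mathcal S$ and $q\ge R$, then*
$$\|\operatorname{Asm}_q((\nu_s)_s)-W_0\|_{\rm F}^2\le8\sum_{s\in\mathcal S,\,s\le q}\|\nu_s-W_0\|_{[s]}^2.$$

For the lower bounds we use the first $r$ columns of each block. These are $R$ columns with $d$ entries each. A tensor supported on them has tubal rank at most $r$, and one supported on $s$ of them has $\|W\|_\star\le\sqrt s\|W\|_{\rm F}$. We also use the integral comparison
$$\sum_{s\ge1}\min\{x^2,y^2/s^2\}\le2xy\qquad(x,y\ge0). \tag{7}$$

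### 2.1. Proof of Proposition 1

**Part (I).** Let $\bar R$ be the power of two in $[R,2R)$, and let $\mathcal S_R=\{s\in\mathcal S:s\le\bar R\}$. Then $|\mathcal S_R|\le\log_2(4R)\le2R\le2e^{2d}$. The sequence $a_s$ is nonincreasing and $sa_s$ is nondecreasing. The first fact gives
$$\sum_{s\in\mathcal S_R}sa_s^2\le2\sum_{i\le\bar R}a_i^2\le4\mathcal R. \tag{8}$$

For $s\in\mathcal S_R$, let $m_s$ attain the minimum in (1). If $m_s\ge1$, let $m_s'$ be the largest power of two not exceeding $m_s$, and let $A_s^*$ consist of the $m_s'$ sources with smallest $h_k$. Since $N_{(m_s)}\le4m_s'N_S$,
$$h_{(m_s)}\le sa_s\le2R\sqrt{d/N_T}\le\sqrt R,\qquad \frac d{m_s'N_S}\le4a_s^2. \tag{9}$$
In particular, these sources are regular. By Lemma 1, (3) and a union bound, with probability at least $1-Ce^{-d}$,
$$W_0\in\mathcal C,\qquad \|\mu_{A_s^*}-W_0\|_{[s]}\lesssim\sqrt s\,a_s\quad\text{for all }s\in\mathcal S_R\text{ with }m_s\ge1. \tag{10}$$
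Take $\nu_s=\mu_{A_s^*}$ if $m_s\ge1$. If $m_s=0$, take $\nu_s=Y_0^1$, whose squared $[s]$-error is $\lesssim sd/N_T=sa_s^2$. Lemma 4 with $q=\bar R$ and (8) finish the proof.

**Part (II).** We use Assouad's method. Let $\lambda_m=\sqrt{d/N_{(m)}}$ and $\phi(s)=\min_m(h_{(m)}+s\lambda_m)$. This function is concave and increasing, with $\phi(0)=0$. Put $b_s=\phi(s)-\phi(s-1)\le\phi(s)/s$. Hardy's inequality gives
$$\mathcal R\le\sum_{s\le R}(\phi(s)/s)^2\le4\sum_{s\le R}b_s^2.$$

Fill column $s$ of $W_0$ with independent uniform signs times $b_s/(8\sqrt d)$. Obtain $W_k$ by zeroing the columns with $\phi(s)\le8h_k$. These form an initial segment, so $\|W_k-W_0\|_\star\le h_k$.

If column $s$ survives in exactly $m$ sources, then $h_{(m)}\le\phi(s)/8$. Hence $\phi(s)\le\phi(s)/8+s\lambda_m$, and $b_s\le2\lambda_m$. Flipping one sign in that column gives Kullback–Leibler divergence $N_{(m)}b_s^2/(32d)\le1/8$. By Pinsker's inequality, any estimator gets each sign wrong with probability at least $3/8$.

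Let $H$ be the sum of squares of the entries of $W_0$ whose signs are wrongly estimated, and let $S=\|W_0\|_{\rm F}^2\ge\mathcal R/256$. The squared error is at least $H$. Since $H\le S$ and $\mathbb EH\ge3S/8$, we get $\mathbb P(H\ge S/8)\ge1/4$.

**Part (III).** Put $\bar h=\sum_{k\ge1}w_k'h_k$, and let $m$ count the sources with $h_k\le2\bar h$. These sources and the target carry weight at least $1/2$. Cauchy–Schwarz gives $\sum_k(w_k')^2/N_k\ge1/(4N_{(m)})$. Also $a_s^2\le d/N_{(m)}+\min\{d/N_T,4\bar h^2/s^2\}$. Summing with (7) yields $\mathcal R\le4\mathcal Q(\mathbf w')$. ∎

### 2.2. Proof of Theorem 2(I)

We have $\operatorname{Log}R\le\operatorname{Log}(R\wedge\kappa)+\log_+(R/\kappa)$ and $\log_+^2y\le y$. Therefore
$$\frac{\operatorname{Log}^2R}{N_S}\le2\Psi_S+\frac{4Rd}N, \tag{11}$$
which proves the second inequality in (5).

Set $u=t+\operatorname{Log}R\le3d$, so that $|\mathcal S_R|e^{-u}\le2e^{-t}$. Below, every argument $x$ of $\varphi_n$ is $O(d)$, and so $\varphi_n(x)^2\lesssim x/n$. Each call to $\operatorname{Sel}$ uses a proxy independent of its input distribution, so Lemma 3 applies conditionally on that distribution.

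With probability at least $1-Ce^{-t}$, (10) holds and Lemma 2 holds for every $A_s^*$ with $s\in\mathcal S_R$ and $m_s\ge1$. Fix values of $Y_0^1$ and $(Y_k^1,Y_k^2)_{k\ge1}$ in this event. Let $\mathcal K$ consist of the $\max\{m_1,1\}$ sources with smallest $h_k$, and fix $k\in\mathcal K$.

Suppose $m_s\ge1$. If $m_1\ge1$, then $h_k\le a_1\le sa_s$. If $m_1=0$, then $h_k=h_{(1)}\le sa_s$. In either case $k$ is regular by (9). Put $\Lambda_s=\log(eK/m_s')$. By (3), (9), (10) and Lemma 2, $\Pi_s$ gives mass at least $e^{-10\Lambda_s}$ to the $[s]$-ball about $W_k$ of radius $C\sqrt s\,a_s+2\varphi_{N_S}(8\Lambda_s+u)$.

Projection onto $\mathcal C$ at most doubles the distance to $W_0\in\mathcal C$. Lemma 3 therefore gives, with probability at least $1-2e^{-u}$,
$$\|\nu_{k,s}-W_0\|_{[s]}^2\lesssim sa_s^2+\frac{\Lambda_s+u}{N_S}\lesssim sa_s^2+\frac{\log_+(\kappa/s)+u}{N_S}. \tag{12}$$
The last step uses (9):
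$$\Lambda_s=1+\log(\kappa/s)+\log(sd/m_s')\le1+\log_+(\kappa/s)+4N_Ssa_s^2.$$
If $m_s=0$, the final bound in (12) holds because $\nu_{k,s}$ and $W_0$ both lie in $\mathcal C$.

Only $O(\operatorname{Log}(R\wedge\kappa))$ scales in $\mathcal S_R$ have $s<\kappa$. Summing (12) and using Lemma 4, (8) and (11), we obtain, with probability at least $1-4e^{-t}$,
$$\|\hat W_{k,\bar R}-W_0\|_{\rm F}^2\lesssim\Gamma:=\mathcal R+\Psi_S+\frac{t\operatorname{Log}R}{N_S}. \tag{13}$$
This candidate has $\Pi^{(k)}$-mass at least $1/(4R)$.

**Case 1: $m_1=0$.** The candidate has $\Pi^\circ$-mass at least $1/(8KR)$. Here $\log(8KR)\lesssim d=N_Ta_1^2\le N_T\mathcal R$. Lemma 3 for the target, with deviation parameter $t$, bounds the final squared error by $C(\Gamma+t/N_T)$.

**Case 2: $m_1\ge1$.** Now $\|W_k-W_0\|_{\rm F}^2\le a_1^2\le\mathcal R$. By (13), Lemma 3 and (11), each $k\in\mathcal K$ satisfies $\|\hat W_k-W_0\|_{\rm F}^2\lesssim\Gamma$ with probability at least $1-6e^{-t}$. By Markov's inequality, at least half of them do so with probability at least $1-12e^{-t}$. They carry $\Pi^\circ$-mass at least $m_1/(4K)$. Outside a further event of probability $2e^{-t}$, Lemma 3 yields
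$$\|\hat W-W_0\|_{\rm F}^2\lesssim\Gamma+\frac{\log(K/m_1)+t}{N_T}.$$
Finally, $\log(K/m_1)\le\log K$, and (9) also gives
$$\log\frac K{m_1}\le\log\frac N{dN_T}+\frac{dN_T}{m_1N_S}\le\log\frac N{dN_T}+4N_T\mathcal R.$$
Hence $\log(K/m_1)/N_T\le\Psi_T+4\mathcal R$, which proves (5). ∎

### 2.3. Proof of Theorem 2(II)

Take all variances equal to 1. We use the second-moment method for mixtures (see Ingster & Suslina, 2003), starting from the following bound.

**Lemma 5.** *Let $L_W$ be the likelihood ratio of one observation with parameter $W$ against parameter $0$. If $\|W\|_{\rm F},\|W'\|_{\rm F}\le1/2$, then*
$$\mathbb E_0[L_WL_{W'}]\le\exp\big(\langle W,W'\rangle+2\|W\|_{\rm F}^2\|W'\|_{\rm F}^2\big).$$

**Case 1: $\Psi_T\ge\Psi_S$.** Put $x=N/(dN_T)$. The hypothesis implies $1/x\le2c_B\operatorname{Log}x$, so a small $c_B$ makes $x$ as large as we wish. Set $G=\lfloor K\wedge\sqrt x\rfloor\ge2$ and $\delta^2=\log G/(20N_T)$. Then $\delta^2\gtrsim\Psi$ and $\delta\le1/2$.

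Since $G\le3^d$, a volume argument gives tensors $\xi_1,\dots,\xi_G$ supported on one column, with norms at most $\delta$ and pairwise distances greater than $\delta/3$. Partition the sources into $G$ groups of size at least $\lfloor K/G\rfloor$, and give group $g$ the parameter $\xi_g$. Under hypothesis $g$, let $W_0=\xi_g$. Take $h_k=0$ for $\lfloor K/G\rfloor$ members of group $g$, and $h_k=2\delta$ for all other sources.

Then $a_s^2\le d/N+\min\{2Gd/N,4\delta^2/s^2\}$. By (7),
$$\mathcal R\le Rd/N+4\delta\sqrt{2Gd/N}\le c_B\Psi+Cx^{-1/4}\delta^2.$$
For small enough $c_B$, it follows that $B\mathcal R+c_B\Psi\le\delta^2/36$.

Let $Q$ be the law with the same sources and $W_0=0$. By Lemma 5, the likelihood ratio of each hypothesis has second moment at most $e^{2N_T\delta^2}=G^{1/10}$ under $Q$. The events $F_g=\{\|\check W-\xi_g\|_{\rm F}\le\delta/6\}$ are disjoint. Cauchy–Schwarz gives
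$$\frac1G\sum_g\mathbb P_g(F_g)\le\frac{G^{1/20}}G\sum_g\sqrt{Q(F_g)}\le G^{-9/20}<\frac34.$$
Thus (6) holds under some hypothesis.

**Case 2: $\Psi_S>\Psi_T$.** Let $M\ge1$ be an integer, to be chosen depending only on $B$. The hypothesis implies $1/\kappa\le4c_B\operatorname{Log}^2\kappa$. By decreasing $c_B$, we may assume
$$\theta:=\frac{\log\kappa}{160M}\ge M.$$
Note that $\theta\le d$ and $d\ge\log\kappa\ge160$. Let $J$ be the largest integer with $2^J\le\min\{R+1,\kappa^{1/4}\}$. Then $J\ge\operatorname{Log}(R\wedge\kappa)/8$, so
$$J\theta/N_S\gtrsim\Psi/M. \tag{14}$$

*The prior.* For $j\le J$, put
$$s_j=2^{j-1},\qquad p_j=s_jd,\qquad g_j=s_j\lceil Md/\theta\rceil.$$
Then $g_j\le2Mp_j/\theta$ and $g_J\le\kappa^{1/4}d\le K$. Choose disjoint bands of $s_j$ columns. Let $V_j$ be supported on band $j$, with independent uniform entries $\pm\sqrt{\theta/(N_Sp_j)}$, so that $\|V_j\|_{\rm F}^2=\theta/N_S$. Order the sources uniformly at random, and let $A_j$ consist of the first $g_j$. Define
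$$W_0=\sum_{j}V_j,\qquad W_k=\sum_{j:\,k\in A_j}V_j,\qquad h_k=\sqrt{\theta/N_S}\sum_{j:\,k\notin A_j}\sqrt{s_j}.$$
These parameters lie in $\mathbb W(r,\mathbf h)$, and the sorted vector $\mathbf h$ is deterministic.

*The benchmark is small.* The source in position $m$ lies outside $A_j$ exactly when $s_j<m/g_1$. Summing a geometric series gives
$$h_{(m)}^2\le\frac{12\theta}{N_S}\min\Big\{\frac{m\theta}{Md},\,2^J\Big\}.$$
Use $m=K\wedge\lceil s\sqrt Md/\theta\rceil\le2s\sqrt Md/\theta$, and then $m=K$, in (1). This gives
$$a_s^2\le\frac dN+\frac\theta{N_S}\min\Big\{\frac{25}{s\sqrt M},\ \frac{12\cdot2^J}{s^2}\Big\}.$$
Splitting the sum at $s=2^JM$ yields
$$\mathcal R\le\frac{Rd}N+\eta_M\frac{J\theta}{N_S},\qquad \eta_M=\frac{25(2+\log M)}{\sqrt M}+\frac{12}M. \tag{15}$$
Choose $M$ with $B\eta_M\le1/8$. By (14) and (15), a small enough $c_B$ ensures $B\mathcal R+c_B\Psi\le J\theta/(4N_S)$.

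*No band can be estimated.* The next lemma shows that the whole data set, including the other bands, says little about any single $V_i$.

**Lemma 6.** *Let $Q$ be the law of the data when all parameters vanish. Fix $i\le J$ and a value of $V_i$. Let $\bar L_{V_i}$ be the likelihood ratio against $Q$, averaged over the ordering and the other bands. Then $\mathbb E_Q\bar L_{V_i}^2\le e^{d/8}$.*

Let $F_i$ be the event that the restriction of $\check W$ to band $i$ is within $\|V_i\|_{\rm F}/2$ of $V_i$. On $F_i$, this restriction is nonzero and has cosine at least $\sqrt3/2$ with $V_i$. When the data are drawn from $Q$ independently of $V_i$, Hoeffding's inequality bounds the probability of this by $e^{-3p_i/8}$. Under the actual joint law, Cauchy–Schwarz and Lemma 6 give
$$\mathbb P(F_i)\le\big(e^{d/8}e^{-3p_i/8}\big)^{1/2}\le e^{-p_i/8}.$$
As $d\ge160$, these probabilities sum to less than $1/2$. Outside their union, $\|\check W-W_0\|_{\rm F}^2\ge J\theta/(4N_S)$. Hence (6) holds at some point in the support of the prior. ∎

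## 3. Proofs of Lemmas

### 3.1. Proof of Lemma 1

Fix a regular task, with $h_0=0$. Let $\mathfrak X$ be its fold-0 design operator, and put $\Delta=\tilde W_k-W_k$. With probability at least $1-e^{-n_k/2}$, the noise vector has norm at most $2\sqrt{n_k}$. Then $W_k$ is feasible, so
$$\|\mathfrak X\Delta\|_2\le4\sqrt{n_k},\qquad \|W_0+\Delta\|_\star\le\|W_0\|_\star+2h_k.$$

Write $\Delta=\Delta'+\Delta''$, where $\Delta''$ is the part orthogonal to both the row and column spaces of $W_0$. Then $\Delta'$ has rank at most $2R$, $\|\Delta'\|_{\rm F}\le\|\Delta\|_{\rm F}$, and $\|W_0+\Delta''\|_\star=\|W_0\|_\star+\|\Delta''\|_\star$. Hence $\|\Delta\|_\star\le2\sqrt{2R}\|\Delta\|_{\rm F}+2h_k$. If $\|\Delta\|_{\rm F}\ge1$, then $\Delta/\|\Delta\|_{\rm F}$ belongs to
$$\mathcal T=\{V:\|V\|_{\rm F}=1,\ \|V\|_\star\le5\sqrt R\}.$$

Gordon's theorem (Gordon, 1988) states that a standard Gaussian design with $n$ rows satisfies $\inf_{V\in\mathcal T}\|\mathfrak XV\|_2\ge\sqrt{n-1}-w(\mathcal T)-x$ with probability at least $1-e^{-x^2/2}$, where $w$ is the Gaussian width. A larger design variance only increases the left side. Here $w(\mathcal T)\le5\sqrt R\,(2\sqrt d+\sqrt{2\log d_3})\le20\sqrt{Rd}$. For large $C_0$, the infimum is therefore at least $\sqrt{n_k}/2$ with probability at least $1-e^{-cn_k}$, and then $\|\Delta\|_{\rm F}\le8$.

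By Chebyshev's inequality, each observation is retained in $I_k^f$ with probability at least $3/4$. So $|I_k^f|\ge n_k/2$ except with probability $e^{-n_k/8}$. A union bound over folds and over at most $2e^d$ tasks leaves failure probability $Ce^{-d}$.

Now condition as in the statement. In folds 1 to 4, the directions $\Theta_i=\sqrt D\,X_i/\|X_i\|_{\rm F}$ are independent and uniform on a sphere. They are isotropic and sub-Gaussian with an absolute constant. The variable $\langle E_k^f,U\rangle$ is the average over $I_k^f$ of
$$\langle\Delta,U\rangle-\langle\Theta_i,\Delta\rangle\langle\Theta_i,U\rangle+\frac{\sqrt D}{\|X_i\|_{\rm F}}\epsilon_i\langle\Theta_i,U\rangle.$$
These terms are independent and centered, with absolutely bounded sub-exponential norms. In $\langle\bar E,U\rangle$, their weights sum to one and are each $O(1/n)$. Bernstein's inequality gives the first bound.

Using $1/4$-nets in each block, $\|\bar E\|_{\rm tsp}$ is at most twice the maximum of $|\langle\bar E,U\rangle|$ over at most $d_39^{2d}\le e^{6d}$ unit rank-one tensors. Taking $x=9d$ gives the second bound. ∎

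### 3.2. Proof of Lemma 2

Put $\alpha=m/K$, and let $\mathcal A=\{A:\ell_k(A)\le x\}$. For any two sets, at least one is not preferred to the other. Therefore
$$\pi_k(\mathcal A)^2\le2\sum_{A\in\mathcal A}\pi_k(A)\ell_k(A)\le2x\,\pi_k(\mathcal A).$$
Thus $\pi_k(\ell_k\le x)\le2x$, and $\mathbb E_{\pi_k}\ell_k^{-1/2}\le\int_0^\infty\min\{1,2y^{-2}\}\,dy<3$. Each normalizing constant in (4) is therefore at most $1+3\alpha$. Keeping only the factors with $k\in A^*$, we get
$$1\ge\pi_{K+1}(A^*)\ge e^{-m\Lambda}e^{-3m}\prod_{k\in A^*}\alpha\,\ell_k(A^*)^{-1/2}.$$
Taking logarithms gives $\sum_{k\in A^*}\log(1/\ell_k(A^*))\le8m\Lambda$. By the arithmetic–geometric mean inequality,
$$\frac1m\sum_{k\in A^*}\ell_k(A^*)\ge e^{-8\Lambda}. \tag{16}$$
This holds for all data, whatever the other sources contain.

Let $\tau=\varphi_{N_S}(8\Lambda+u)$ and $U_A=U(\mu_{A^*}-\mu_A)$. If $k\in A^*$ does not prefer $A^*$ to $A$, then
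$$\|\mu_A-\mu_{A^*}\|_{[s]}\le-2\langle Y_k^2-\mu_{A^*},U_A\rangle\le2b+2|\langle E_k^2,U_A\rangle|.$$
Hence $\ell_k(A^*)\le\pi_k(\mathcal B)+\zeta_k$, where
$$\mathcal B=\{A:\|\mu_A-\mu_{A^*}\|_{[s]}\le2b+2\tau\},\qquad \zeta_k=\pi_k\{A:|\langle E_k^2,U_A\rangle|>\tau\}.$$

Both $\pi_k$ and the $U_A$ are independent of $E_k^2$, so Lemma 1 gives $\mathbb E\zeta_k\le2e^{-8\Lambda-u}$. By Markov's inequality, $m^{-1}\sum_{k\in A^*}\zeta_k\le e^{-8\Lambda}/2$ with probability at least $1-4e^{-u}$. On this event, (16) gives
$$\frac1K\sum_{k=1}^K\pi_k(\mathcal B)\ge\frac\alpha2e^{-8\Lambda}\ge e^{-9\Lambda}.$$
The size $m$ has weight at least $m/(2K)\ge e^{-\Lambda}$ in $\Pi_s$, which completes the proof. ∎

### 3.3. Proof of Lemma 3

Write $\varphi=\varphi_{N_k}$, which is subadditive. By Lemma 1,
$$|\langle E_k^f,U(Z_i-Z_j)\rangle|\le z_i+z_j+\varphi(u)\quad\text{for all }i,j,$$
except with probability $2e^{-u}(\pi^2/6-1)^2\le e^{-u}$. Except with probability $e^{-u}$, some $i\le\lceil u/\gamma\rceil$ has $\|Z_i-W_k\|\le\rho$. For this $i$,
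$$T_i\le\rho+2z_i+\varphi(u),\qquad z_i\le\varphi(2\log(1/\gamma)+4u).$$
Let $j$ be the selected index, and put $U=U(Z_i-Z_j)$. Since the map $U$ is odd,
$$\|Z_i-Z_j\|\le|\langle Y-Z_i,U\rangle|+|\langle Y-Z_j,U\rangle|\le(T_i-z_i+z_j)+(T_j-z_j+z_i)\le2T_i.$$
Thus $\|Z_j-W_k\|\le3\rho+4z_i+2\varphi(u)$, which gives the claim. ∎

### 3.4. Proof of Lemma 4

The error $\Delta$ has at most $2q$ nonzero singular values. We have $\sigma_1^2(\Delta)=\|\Delta\|_{[1]}^2$ and $\sum_{s<i\le2s}\sigma_i^2(\Delta)\le s\sigma_s^2(\Delta)\le\|\Delta\|_{[s]}^2$. Summing over $s\in\mathcal S$ with $s\le q$ gives $\|\Delta\|_{\rm F}^2\le2\sum_s\|\Delta\|_{[s]}^2$. Since $W_0$ is feasible, optimality and the triangle inequality give $\sum_s\|\Delta\|_{[s]}^2\le4\sum_s\|\nu_s-W_0\|_{[s]}^2$. ∎

### 3.5. Proof of Lemma 5

Integrating out the response leaves $\mathbb E\exp(\langle X,W\rangle\langle X,W'\rangle)$. This Gaussian quadratic form has eigenvalues $\lambda_\pm=(\langle W,W'\rangle\pm\|W\|_{\rm F}\|W'\|_{\rm F})/2$, with $|\lambda_\pm|\le1/4$. The expectation equals
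$$\prod_\pm(1-2\lambda_\pm)^{-1/2}\le\exp\sum_\pm(\lambda_\pm+2\lambda_\pm^2).$$
Finally, $\sum_\pm\lambda_\pm=\langle W,W'\rangle$ and $\sum_\pm\lambda_\pm^2\le\|W\|_{\rm F}^2\|W'\|_{\rm F}^2$. ∎

### 3.6. Proof of Lemma 6

Take two independent copies of the ordering and of the bands $j\ne i$. Mark the second copy by primes, and set $V_i'=V_i$. Put
$$o=|A_J\cap A_J'|+1,\qquad o_j=|A_j\cap A_j'|+N_T/N_S\le\min\{o,2g_j\}.$$
Every parameter has squared norm at most $J\theta/N_S\le1/4$, and exactly $o$ tasks have nonzero parameters in both copies. Multiplying Lemma 5 over all observations gives
$$\mathbb E_Q\bar L_{V_i}^2\le\mathbb E\exp\Big(N_S\sum_jo_j\langle V_j,V_j'\rangle+\frac{2oJ^2\theta^2}{N_S}\Big).$$
The last term in the exponent is at most $o\theta$, because $J^2\le2R$, $\theta\le d$ and $N_S\ge4Rd$. The term $j=i$ is also at most $o\theta$.

For $j\ne i$, average over the signs with the orderings fixed. Using $g_j\le2Mp_j/\theta$,
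$$\mathbb E\,e^{N_So_j\langle V_j,V_j'\rangle}=\cosh(o_j\theta/p_j)^{p_j}\le\exp\Big(\frac{o_j^2\theta^2}{2p_j}\Big)\le\exp\Big(M\theta\frac{o_j^2}{g_j}\Big).$$
Because the $g_j$ double, the sum of these exponents has no factor $J$:
$$\sum_j\frac{o_j^2}{g_j}\le\sum_{j:\,2g_j\le o}4g_j+\sum_{j:\,2g_j>o}\frac{o^2}{g_j}\le8o.$$
Thus $\mathbb E_Q\bar L_{V_i}^2\le\mathbb Ee^{\beta o}$, where $\beta=10M\theta=(\log\kappa)/16\le d/16$.

The variable $o-1$ is hypergeometric. Its moment generating function is at most that of $\mathrm{Binomial}(g_J,g_J/K)$ (Hoeffding, 1963, Theorem 4). Since $g_J\le\kappa^{1/4}d$ and $\log\kappa\ge160$,
$$\log\mathbb Ee^{\beta o}\le\beta+\frac{g_J^2e^\beta}K\le\frac d{16}+d\kappa^{-7/16}\le\frac d8.\qquad∎$$

## References

*A Preliminary Extension of LoRT for "No Negative Transfer."* Supplementary note on the LoRT framework.

Chakraborty, A. and Maity, S. The statistical cost of adaptation in multi-source transfer learning. *arXiv:2605.09471*, 2026.

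Charikar, M., Steinhardt, J., and Valiant, G. Learning from untrusted data. In *STOC*, 2017.

Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, pp. 84–106, 1988.

He, Z., Sun, Y., Liu, J., and Li, R. AdaTrans: Feature-wise and sample-wise adaptive transfer learning for high-dimensional regression. *arXiv:2403.13565*, 2024.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Ingster, Y. I. and Suslina, I. A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Li, S., Cai, T. T., and Li, H. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society, Series B*, 84:149–173, 2022.

Mansour, Y., Mohri, M., Ro, J., Suresh, A. T., and Wu, K. A theory of multiple-source adaptation with limited target labeled data. In *AISTATS*, pp. 2332–2340, 2021.

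Orseau, L., Lattimore, T., and Legg, S. Soft-Bayes: Prod for mixtures of experts with log-loss. In *ALT*, 2017.

Park, S., Lee, E. R., Kim, H., and Zhao, H. Transfer learning under large-scale low-rank regression models. *Journal of the American Statistical Association*, 2025.

Wang, A., Qiu, Y., Jin, Z., Zhou, G., and Zhao, Q. Low-rank tensor transitions (LoRT) for transferable tensor regression. In *ICML*, pp. 64152–64201, 2025.

Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *The Annals of Statistics*, 13:768–774, 1985.
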